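\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{mathtools}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\title{Parabolas, lines, and the impossibility of $R^2$-equitability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newenvironment{statement}[1]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}

\begin{document}
\maketitle

\begin{abstract}
Kinney and Atwal showed that a dependence measure can be ``$R^2$-equitable'' only if it is trivial. Their argument rewrites a noisy linear relationship using an arbitrary invertible function and appeals to the resulting change in $R^2$. It leaves the reader to check that such changes connect all possible values of $R^2$. Here we give a complete proof that needs neither the rewriting nor this check. A noiseless parabola also counts as a noisy line, as Murrell et al.\ observed. Its $R^2$ is 1 on the first reading, and on the second it can be set to any number in $[0,1]$ by choosing the coefficients. The theorem follows from this one variance calculation.
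\end{abstract}

\section*{Introduction}

Kinney and Atwal \cite{KA} ask whether one can measure the noise in a relationship $y=f(x)+\eta$ without knowing the function $f$. The question comes from Reshef et al.\ \cite{Reshef2011}, who called a dependence measure ``equitable'' if it scores equally noisy relationships similarly, and who proposed the maximal information coefficient (MIC) for this purpose. Kinney and Atwal formalize an exact version of this requirement: the score must be a fixed function $g$ of the squared correlation between $f(x)$ and $y$. Their main theorem says that $g$, and hence the score, must then be constant.

Their proof exploits the fact that the joint distribution of $x$ and $y$ does not determine $f$. The later accounts that we know of quote the theorem or summarize this reason for it \cite{DingLi,Reshef2020}. The closest to the present work is that of Murrell et al.\ \cite{Murrell}, who objected to the definition on the grounds that it lets the relationship $x^2$ pass for a noisy version of the relationship $x$ (see also \cite{Reshef2020}).

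Here we show that their example, with a linear term added, proves the whole theorem. The idea of describing one distribution in two ways is due to Kinney and Atwal, and the comparison of a parabola with a line is due to Murrell et al. Our contribution is to hold one description at $R^2=1$ while the other takes any prescribed value $r$, which gives $g(r)=g(1)$ directly. After recalling the definition we give this proof. We then adapt it to more restricted classes of distributions and compare it with the original.

\section*{$R^2$-equitability}

As in \cite{KA}, we work in the large data limit, so a dependence measure $D[x;y]$ is a function of the joint distribution of two real stochastic variables $x$ and $y$. The squared Pearson correlation
\[
R^2[u;v]=\frac{\Cov(u,v)^2}{\Var(u)\Var(v)}
\]
is defined when both variances are finite and nonzero.

\begin{statement}{Definition}
A \textbf{noisy relationship} is a decomposition $y=f(x)+\eta$ in which $f$ is a deterministic measurable function and $x\leftrightarrow f(x)\leftrightarrow\eta$ is a Markov chain, i.e.\ $x$ and $\eta$ are independent given $f(x)$. We call $D$ \textbf{$R^2$-equitable} if there is a single function $g$ on $[0,1]$ such that
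\begin{equation}
D[x;y]=g\big(R^2[f(x);y]\big) \label{equitable}
\end{equation}
for every noisy relationship for which $R^2[f(x);y]$ is defined.
\end{statement}

This is the definition of \cite{KA}. No continuity, monotonicity or symmetry is assumed of $D$ or $g$, and both may take infinite values.

\section*{Every $R^2$-equitable measure is trivial}

\begin{statement}{Theorem}
\emph{If $D$ is $R^2$-equitable, then $g$ is constant on $[0,1]$. Thus $D$ gives the same score to every relationship covered by the definition.}
\end{statement}

\begin{statement}{Proof}
Fix $r\in[0,1]$, let $x$ be standard normal, and put
\begin{equation}
y=\sqrt{r}\;x+\sqrt{\tfrac{1-r}{2}}\;x^2. \label{parabola}
\end{equation}
The variables $x$ and $x^2$ are uncorrelated, with variances 1 and 2. Hence $\Var(y)=1$ and $\Cov(x,y)=\sqrt r$, so $R^2[x;y]=r$.

Taking $f(x)$ to be the right side of Eq.\ \ref{parabola} and $\eta=0$ gives $D[x;y]=g(1)$. Taking $f(x)=x$ and $\eta=y-x$ gives $D[x;y]=g(r)$. The Markov condition holds both times because, given $f(x)$, either $\eta$ or $x$ is constant. Therefore $g(r)=g(1)$. $\square$
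\end{statement}

The conclusion $D[x;y]=g(1)$ applies to \emph{every} pair in which $x$ is not almost surely constant and $0<\Var(y)<\infty$.\footnote{Take $f(x)=\arctan x$ and $\eta=y-f(x)$. Then $f(x)$ is bounded and non-constant, so $R^2[f(x);y]$ is defined. It also determines $x$, so the Markov condition holds.} For any other pair $R^2[f(x);y]$ is undefined whatever $f$ is, and Eq.\ \ref{equitable} imposes no condition. The $R^2$-equitable measures are therefore exactly those that are constant on this class of pairs.

In particular, such a measure cannot distinguish two independent uniform variables from two identical ones. MIC scores these pairs 0 and 1 in the large data limit \cite{Reshef2011}, and mutual information scores them 0 and $\infty$, so neither is $R^2$-equitable. As noted in \cite{KA}, the theorem persists if noise is also allowed in the $x$ direction, since this only enlarges the set of relationships that must obey Eq.\ \ref{equitable}.

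\section*{Variations on the example}

The proof above is complete. The following variations show that it does not depend on noiseless data, on unbounded variables, or on exact equality in Eq.\ \ref{equitable}.

First suppose that $D$ is defined, and Eq.\ \ref{equitable} required, only for pairs that have a joint density. Given $0\le r<s<1$, let $x$ and $z$ be independent standard normal variables and put
\[
y=q(x)+\sqrt{1-s}\;z,\qquad q(x)=\sqrt r\;x+\sqrt{\tfrac{s-r}{2}}\;x^2.
\]
This pair has a smooth positive density. Both $f(x)=x$ and $f(x)=q(x)$ give noisy relationships, the latter because $z$ is independent of $x$. We have $\Var(y)=1$, $\Cov(x,y)=\sqrt r$, and $\Cov(q(x),y)=\Var(q(x))=s$. The two values of $R^2$ are thus $r$ and $s$, and so $g$ is constant on $[0,1)$. The value $R^2=1$ cannot occur in this setting, since it would confine $(x,y)$ to the graph of a measurable function, which has zero area. Hence $D$ is again trivial.

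Next suppose that $x$ must lie in $[0,1]$ and that $f$ must map $[0,1]$ to itself, as in the formulation of \cite{Reshef2020}. Take $x$ uniform on $[0,1]$ and replace Eq.\ \ref{parabola} by $y=(1-t)x+t(2x-1)^2$, where $0\le t\le1$. This parabola maps $[0,1]$ to itself. The variables $x$ and $(2x-1)^2$ are uncorrelated, with variances $1/12$ and $4/45$, so
\[
R^2[x;y]=\frac{15(1-t)^2}{15(1-t)^2+16t^2}.
\]
This runs continuously from 1 to 0, and the rest of the proof is unchanged.

Finally, suppose that $D$ and $g$ are real-valued and that the two sides of Eq.\ \ref{equitable} need only agree to within $\epsilon$. The two readings of Eq.\ \ref{parabola} then give $|g(r)-g(1)|\le2\epsilon$ for all $r$. So $D$ lies within $3\epsilon$ of the constant $g(1)$ on every relationship covered by the definition.

\section*{Discussion}

The argument of Kinney and Atwal is itself brief, so we should say exactly what has been saved. They first show that $y=x+\eta$ can be rewritten as $y=h(x)+\mu$ for any invertible $h$, using $h^{-1}$ to verify that $\mu$ is valid noise. They next observe that $R^2[h(x);y]$ can differ from $R^2[x;y]$, and they conclude that $g$ is constant. By itself, however, this observation shows only that $g$ takes some value twice. One must still choose relationships and functions $h$ that link all points of $[0,1]$. This can be done, but the most obvious choices miss both endpoints.\footnote{If $\eta$ is independent of $x$ and all variances are finite and nonzero, then $R^2[h(x);y]=R^2[h(x);x]\,R^2[x;y]$. This is always less than 1, and it is positive whenever $h$ is strictly monotonic.}

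Our proof uses only the two decompositions that are valid on sight, namely zero noise and $f(x)=x$. No function has to be inverted, and indeed the parabola is not invertible for $r<1$. Dropping invertibility is what lets one elementary formula reach every $r$, including $r=0$. Each $r$ is compared directly with 1, so no linking step remains.

The proof also shows which feature of the definition is responsible for the theorem: the noise $\eta=y-x$ is allowed to carry a trend in $x$. Murrell et al.\ \cite{Murrell} pointed out that the impossibility disappears if one requires $E[\eta\,|\,x]=0$. In that case $f(x)=E[y\,|\,x]$, and the measure $\Var(E[y\,|\,x])/\Var(y)$ satisfies Eq.\ \ref{equitable} with $g(r)=r$. Which noise model is appropriate in practice has been debated \cite{Murrell,Reply,Reshef2020}. Our results concern the model of \cite{KA} and do not settle that question.

\begin{thebibliography}{9}

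\bibitem{KA}
J.~B. Kinney and G.~S. Atwal, ``Equitability, mutual information, and the maximal information coefficient,'' arXiv:1301.7745, 2013. Revised version in \emph{Proc.\ Natl.\ Acad.\ Sci.\ USA}, vol.~111, no.~9, pp.~3354--3359, 2014.

\bibitem{Reshef2011}
D.~N. Reshef, Y.~A. Reshef, H.~K. Finucane, S.~R. Grossman, G.~McVean, P.~J. Turnbaugh, E.~S. Lander, M.~Mitzenmacher, and P.~C. Sabeti, ``Detecting novel associations in large data sets,'' \emph{Science}, vol.~334, no.~6062, pp.~1518--1524, 2011.

\bibitem{DingLi}
A.~A. Ding and Y.~Li, ``Copula correlation: an equitable dependence measure and extension of Pearson's correlation,'' arXiv:1312.7214.

\bibitem{Reshef2020}
Y.~A. Reshef, D.~N. Reshef, P.~C. Sabeti, and M.~Mitzenmacher, ``Equitability, interval estimation, and statistical power,'' \emph{Statistical Science}, vol.~35, no.~2, pp.~202--217, 2020. We refer to Section 2.3 of the preprint, arXiv:1505.02212.

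\bibitem{Murrell}
B.~Murrell, D.~Murrell, and H.~Murrell, ``$R^2$-equitability is satisfiable,'' \emph{Proc.\ Natl.\ Acad.\ Sci.\ USA}, vol.~111, no.~21, p.~E2160, 2014.

\bibitem{Reply}
J.~B. Kinney and G.~S. Atwal, ``Reply to Murrell et al.: Noise matters,'' \emph{Proc.\ Natl.\ Acad.\ Sci.\ USA}, vol.~111, no.~21, p.~E2161, 2014.

\end{thebibliography}
\end{document}
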